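\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{fact}[teo]{Fact}
\theoremstyle{definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dist}{\operatorname{dist}}
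\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Inexact warped resolvent iterations without Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marcavillaca and Rold\'an proved that warped resolvent iterations with relative errors converge weakly when the kernels are strongly monotone and Lipschitz continuous. We remove the Lipschitz hypothesis. Their algorithm, unchanged, converges weakly for every hemicontinuous kernel that has the same strong monotonicity and is bounded on bounded sets. The kernel may also vary with the iteration, within a class that contains theirs. With a vanishing lower bound on the stepsizes, no continuity is needed and the kernel may be set-valued. We obtain a logarithmic residual bound that is independent of the dimension and of any modulus of continuity of the non-Lipschitz part of the kernel, and we prove that its order is optimal. Boundedness on bounded sets cannot be dropped: for a $C^\infty$ strongly monotone kernel, both the algorithm and its Haugazeau-type variant can converge weakly to a point that is not a solution. Retaining an arbitrarily sparse family of earlier half-spaces gives strong convergence without this last hypothesis.
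\end{abstract}
\maketitle

\section{Introduction}

Many models in optimization, equilibrium theory, and nonlinear partial differential equations ask for a zero of a sum of monotone operators. We study the following form of this question.

\begin{pro}\label{pro:main}
On a real Hilbert space $\HH$, let $A\colon\HH\to2^\HH$ be maximally monotone and let $C\colon\HH\to\HH$ be cocoercive. Find a point of $\Sol=\zer(A+C)$, which is assumed nonempty.
\end{pro}

The warped resolvent $(M+A+C)^{-1}\circ M$ with kernel $M$ was introduced by B\`ui and Combettes \cite{BC} and by Giselsson \cite{G}. Its value $w_n$ at an iterate $x_n$ determines a half-space containing $\Sol$, and $x_{n+1}$ is a relaxed projection of $x_n$ onto this half-space. Many splitting methods arise in this way \cite{C}. Building on the hybrid projection method of Solodov and Svaiter \cite{SS}, Marcavillaca and Rold\'an \cite{MR} allowed a relative error $\sigma$ in the computation of $w_n$. Their main result \cite[Theorem~3.5]{MR} gives weak convergence to a solution when $C$ is $\beta$-cocoercive and the kernels $M_n$ are $\alpha$-strongly monotone, with $\alpha>\sigma+1/(4\beta)$, and Lipschitz continuous with a common constant.

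The Lipschitz hypothesis is used to prove that
\begin{equation}\label{eq:old}
M_nx_n-M_nw_n\to0.
\end{equation}
The same hypothesis is made in \cite[Assumption~2]{G}, and the kernel is also Lipschitz in the recent nonmonotone method of \cite{PR}. The more abstract criteria in \cite[Theorem~4.2]{BC} and \cite[Theorem~3.5]{MR} require \eqref{eq:old} itself to be verified. This can be done for uniformly continuous kernels. In infinite dimension, however, continuity does not imply uniform continuity on bounded sets. To our knowledge, the available theory covers neither general continuous kernels nor set-valued ones.

In this paper we prove convergence without passing through \eqref{eq:old}. The kernels are sums of an equicontinuous part, which may vary freely with $n$, and a combination of finitely many maximally monotone operators $K_i$ with full domain. The threshold on $\alpha$ is that of \cite{MR}.
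\begin{enumerate}
\item If the $K_i$ are single-valued and bounded on bounded sets, the algorithm of \cite{MR} converges weakly to a solution (Theorem~\ref{teo:main}), although \eqref{eq:old} may fail (Proposition~\ref{ex:residual}). With a stepsize safeguard, the $K_i$ may be set-valued.
\item If the equicontinuous part is Lipschitz, the best residual is $O(1/\ln T_n)$, where $T_n$ is the sum of the stepsizes. The constant involves no continuity property of the $K_i$, and the order is optimal among such bounds (Proposition~\ref{ex:rate}).
\item Without boundedness on bounded sets, both the weakly and the strongly convergent algorithms of \cite{BC,MR} can fail, even for a $C^\infty$ kernel (Proposition~\ref{ex:unbounded}). A modified Haugazeau-type scheme still converges strongly (Theorem~\ref{teo:strong}).
\end{enumerate}

The proof rests on the following observation. The iterates move in the direction $M_nw_n-M_nx_n$. When $w_n$ is close to $x_n$, this is approximately a jump of the kernel. Along a curve, the jumps of a bounded monotone operator are on average orthogonal to the velocity, so a curve driven by such jumps can hardly move. For subdifferentials, exact orthogonality follows from the classical chain rule \cite[Lemme~3.3]{Br}. Proposition~\ref{prop:key}, our main tool, is a stable and dimension-free version for general monotone operators.

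Section~\ref{sec:pre} fixes the notation and proves this estimate. Section~\ref{sec:main} contains the algorithms and their convergence theorems, and Section~\ref{sec:part} specializes them to a splitting method. The examples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal P(\HH)$ be the set of bounded self-adjoint operators $P$ such that $\|x\|_P^2:=\scal{x}{Px}\ge\lambda_{\min}(P)\|x\|^2$ for some $\lambda_{\min}(P)>0$. An operator is $\alpha$-strongly monotone with respect to $P$ if $\scal{x-y}{u-v}\ge\alpha\|x-y\|_P^2$ for all $(x,u)$ and $(y,v)$ in its graph. The operator $C$ is $\beta$-cocoercive with respect to $P$ if $\scal{x-y}{Cx-Cy}\ge\beta\|Cx-Cy\|^2_{P^{-1}}$. When $C=0$ we allow $\beta=+\infty$, with $1/(4\beta)=0$. We write $\mathbb B$ for the closed unit ball, and $P_V$ and $N_V$ for the projector and the normal cone of a closed convex set $V$. The following facts are standard \cite[Chapters~20--25]{BCbook}.

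\begin{fact}\label{fact}
Let $K$ and $K'$ be maximally monotone on $\HH$.
\begin{enumerate}
\item The graph of $K$ is sequentially closed in the strong--weak and weak--strong topologies, and the values of $K$ are closed and convex.
\item If $\dom K=\HH$, then $K$ is locally bounded. If it is also single-valued, it is therefore norm-to-weak continuous. Conversely, every monotone hemicontinuous map $\HH\to\HH$ is maximally monotone.
\item If $\dom K$ meets the interior of $\dom K'$, then $K+K'$ is maximally monotone.
\item If $K$ is strongly monotone, then $K^{-1}$ is single-valued, Lipschitz, and defined on $\HH$.
\end{enumerate}
\end{fact}

In Problem~\ref{pro:main}, $A+C$ is maximally monotone, and we measure accuracy by the residual
\[
R(x)=\|x-(\Id+A+C)^{-1}x\|.
\]
The function $R$ is $1$-Lipschitz and vanishes exactly on $\Sol$. By Fact~\ref{fact}(i), if $R(x_n)\to0$, then every weak sequential cluster point of $(x_n)_{n\in\N}$ lies in $\Sol$.

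The estimate below does not involve the algorithm.

\begin{prop}[Curves driven by jumps]\label{prop:key}
Let $B\ge1$ and $\eta\in\,]0,1[$. Let $K_1,\dots,K_m$ be monotone operators and let $Z\subset\bigcap_i\dom K_i$ satisfy $K_i(Z)\subset(B/m)\mathbb B$ for every $i$. Let $x\colon[0,1]\to Z$ be continuous and piecewise affine, with $\|\dot x\|\le B$. Let $p,q\colon[0,1]\to Z$, $a_i,b_i\colon[0,1]\to\HH$, and $\theta_i\colon[0,1]\to[0,1]$ be step functions with $a_i(t)\in K_ip(t)$ and $b_i(t)\in K_iq(t)$. Set $r=\dot x+\sum_i\theta_i(a_i-b_i)$ and suppose that
\begin{equation}\label{eq:eta}
\int_0^1\big(\|p-x\|+\|q-x\|+\|r\|\big)\,dt\le\eta.
\end{equation}
Then the diameter $\Omega$ of $x([0,1])$ satisfies $\Omega\le66B/\ln(1/\eta)$.
\end{prop}

\begin{proof}
Extend $x$ to $\R$ by $x(0)$ on the left and by $x(1)$ on the right. Put $\Lambda=1/\eta$, $\ell=\ln\Lambda$, and
\[
g(h)=\int_1^\Lambda e^{-\rho h}\ln(\Lambda/\rho)\,d\rho\qquad(h\ge0).
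\]
The function $g$ is decreasing, $g$ and $g'$ decay exponentially, $g(0)\le\Lambda$, and $g(h)\le\ell e^{-h}$ for $h\ge1$. Define
\begin{equation}\label{eq:V}
V_\pm(t)=\int_0^\infty g(h)\dot x(t\pm h)\,dh=\pm\int_0^\infty|g'(h)|\big(x(t\pm h)-x(t)\big)\,dh,
\qquad Q=\int_0^1\scal{\dot x}{V_+}\,dt.
\end{equation}

\emph{Step 1: monotonicity.} Fix $i$. For $t\in[0,1]$, let $(p'(t),a'(t))$ and $(q'(t),b'(t))$ be the pairs $(p(t),a_i(t))$ and $(q(t),b_i(t))$, exchanged when $\scal{b_i(t)-a_i(t)}{V_+(t)}<0$. On each of the two half-lines outside $[0,1]$, put $p'=q'=x$ and let $a'=b'$ be a constant element of $K_ix(t)$. Monotonicity gives $\scal{a'(t+h)-b'(t)}{p'(t+h)-q'(t)}\ge0$, and hence
\[
\scal{a'(t+h)-b'(t)}{x(t+h)-x(t)}\ge-\frac{2B}{m}\big(\|(p'-x)(t+h)\|+\|(q'-x)(t)\|\big).
\]
Multiply by $|g'(h)|$ and integrate over $t\in\R$ and $h>0$. The integrals converge absolutely because $\int_\R\|x(t+h)-x(t)\|\,dt\le Bh$. Since $g(0)\eta\le1$, we get
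\[
\int_\R\scal{a'}{V_-}\,dt-\int_\R\scal{b'}{V_+}\,dt\ge-\frac{2B}{m}.
\]
Consequently,
\[
\int_0^1|\scal{b_i-a_i}{V_+}|\,dt=\int_\R\scal{b'-a'}{V_+}\,dt\le\frac Bm\big(\|V_+-V_-\|_{L^1(\R)}+2\big).
\]
Now $\dot x=\sum_i\theta_i(b_i-a_i)+r$ and $\|V_+\|\le\Lambda B$. Summing over $i$ and using \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:step1}
Q\le B\|V_+-V_-\|_{L^1(\R)}+3B.
\end{equation}

\emph{Step 2: Fourier estimates.} Let $\hat u(\xi)=\int_\R e^{-\ii\xi t}\dot x(t)\,dt$, computed coordinatewise in the finite-dimensional span of the values of $\dot x$. The measure $d\nu=\|\hat u(\xi)\|^2d\xi/(2\pi)$ has mass at most $B^2$. The Fourier transform of $V_\pm$ is $(\Phi\pm\ii\Psi)\hat u$, where
\[
\Phi(\xi)=\int_1^\Lambda\frac{\rho\ln(\Lambda/\rho)}{\rho^2+\xi^2}\,d\rho,\qquad
\Psi(\xi)=\int_1^\Lambda\frac{\xi\ln(\Lambda/\rho)}{\rho^2+\xi^2}\,d\rho.
\]
Put $\ell_\xi=\ln^+(\Lambda/\max\{1,|\xi|\})$, where $\ln^+=\max\{\ln,0\}$. For $\rho\ge|\xi|$ we have $\rho/(\rho^2+\xi^2)\ge1/(2\rho)$, so $\Phi(\xi)\ge\ell_\xi^2/4$. Since $\ln(\Lambda/\rho)\le\ell_\xi+\ln^+(|\xi|/\rho)$ on $[1,\Lambda]$, we also have
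\[
|\Psi(\xi)|\le\frac\pi2\ell_\xi+\int_0^1\frac{\ln(1/s)}{1+s^2}\,ds\le\pi\sqrt{\Phi(\xi)}+1.
\]
Plancherel's theorem therefore gives
\begin{equation}\label{eq:L2}
Q=\int\Phi\,d\nu\ge0,\qquad\|V_+-V_-\|_{L^2(\R)}=2\|\Psi\|_{L^2(\nu)}\le2\pi\sqrt Q+2B.
\end{equation}
On $\{|\xi|\le\sqrt\Lambda\}$ we have $\Phi\ge\ell^2/16$, so this set has $\nu$-measure at most $16Q/\ell^2$. The indicator function of an interval $I\subset[0,1]$ has $L^2$ norm at most $1$, and its Fourier transform is bounded by $2/|\xi|$. Apply Plancherel's theorem, and then the Cauchy--Schwarz inequality on $\{|\xi|\le\sqrt\Lambda\}$ and on its complement:
\[
\Big\|\int_I\dot x\,dt\Big\|\le\frac{4\sqrt Q}{\ell}+\frac{2B}{\sqrt\pi}\Lambda^{-1/4}.
\]
As $\ell\Lambda^{-1/4}\le4/e$, it follows that
\begin{equation}\label{eq:diam}
\ell\,\Omega\le4\sqrt Q+2B.
\end{equation}

\emph{Step 3: conclusion.} If $t$ is at distance $h\ge1$ from $[0,1]$, then by \eqref{eq:V} one of $V_\pm(t)$ vanishes and the other has norm at most $g(h)\Omega\le\ell e^{-h}\Omega$. Using \eqref{eq:L2} on $[-1,2]$, and then \eqref{eq:diam}, we find
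\[
\|V_+-V_-\|_{L^1(\R)}\le\sqrt3\,\big(2\pi\sqrt Q+2B\big)+\ell\,\Omega\le15\sqrt Q+6B.
\]
Thus \eqref{eq:step1} yields $Q\le15B\sqrt Q+9B^2$, so that $\sqrt Q\le16B$. The claim follows from \eqref{eq:diam}.
\end{proof}

\section{Inexact iterations with non-Lipschitz kernels}\label{sec:main}

\begin{asume}\label{as:main}
In the setting of Problem~\ref{pro:main}, let $P\in\mathcal P(\HH)$ and $\sigma\ge0$.
\begin{enumerate}
\item $C$ is $\beta$-cocoercive with respect to $P$.
\item The kernels are $M_n=U_n+\sum_{i=1}^m\theta_{n,i}K_i$, where $\theta_{n,i}\in[0,1]$ and each $K_i\colon\HH\to2^\HH$ is maximally monotone with full domain.
\item The maps $U_n\colon\HH\to\HH$ are uniformly equicontinuous on bounded sets. That is, for every ball $Z$ there is a concave nondecreasing $\omega\colon[0,+\infty[\to[0,+\infty[$ with $\omega(0^+)=0$ such that $\|U_nx-U_ny\|\le\omega(\|x-y\|)$ for all $x,y\in Z$ and $n\in\N$.
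\item Each $M_n+C$ is $\alpha$-strongly monotone with respect to $P$, where $\alpha>\sigma+1/(4\beta)$.
\end{enumerate}
\end{asume}

An \emph{inexact step at $x_n$} consists of $(w_n,v_n)\in\gra A$, $a_{n,i}\in K_ix_n$, and $b_{n,i}\in K_iw_n$ such that
\begin{equation}\label{eq:step}
e_n=v_n+Cw_n-(U_nx_n-U_nw_n)-\sum_{i=1}^m\theta_{n,i}(a_{n,i}-b_{n,i})
\quad\text{satisfies}\quad\|e_n\|_{P^{-1}}\le\sigma\|w_n-x_n\|_P.
\end{equation}
For single-valued kernels this is the criterion of \cite[Definition~3.1]{MR}. With such a step we associate
\begin{equation}\label{eq:tdelta}
t_n^*=v_n+Cx_n,\qquad\delta_n=\scal{x_n-w_n}{t_n^*}-\frac1{4\beta}\|x_n-w_n\|_P^2.
\end{equation}

\begin{algo}\label{alg:main}
Let $x_0\in\HH$, let $\lambda_n\in[0,\overline\lambda]$ with $\overline\lambda<2$, and let $\tau_n\ge0$ with $\sum_n\tau_n^2<+\infty$. With the convention $0/0=0$, iterate
\[
(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
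\text{compute an inexact step \eqref{eq:step}--\eqref{eq:tdelta} at }x_n\\[1mm]
\gamma_n=\max\Big\{\dfrac{\lambda_n\delta_n}{\|t_n^*\|^2},\ \dfrac{\tau_n}{1+\|t_n^*\|}\Big\}\\[3mm]
x_{n+1}=x_n-\gamma_nt_n^*.
\end{array}\right.
\]
We write $T_n=\sum_{k<n}\gamma_k$.
\end{algo}

\begin{rem}\label{rem:alg}\leavevmode
\begin{enumerate}
\item With single-valued kernels and $\tau_n\equiv0$, this is \cite[Algorithm~3.3]{MR}. That algorithm also has a projection metric $S\in\mathcal P(\HH)$. One reduces to $S=\Id$ by using the inner product $\scal{\cdot}{S\,\cdot}$ and composing $A$, $C$, $U_n$, $K_i$, and $P$ on the left with $S^{-1}$. This preserves Assumption~\ref{as:main} and the error criterion. The optional term with $\tau_n$ is the usual normalized stepsize of subgradient methods; see, e.g., \cite{AIS}.
\item A step with $e_n=0$ exists for every choice of the $a_{n,i}$. Indeed, put $K=\sum_i\theta_{n,i}K_i$ and $U=U_n+C$, and let $(x,y)$ be monotonically related to $\gra(K+U)$. Testing at $x+\epsilon h$ and letting $\epsilon\downarrow0$, we obtain from Fact~\ref{fact} some $k\in Kx$ with $\scal{h}{k+Ux-y}\ge0$. Since $h$ is arbitrary and $Kx$ is closed and convex, $y\in Kx+Ux$. Hence $M_n+C$ is maximally monotone, and $M_n+C+A$ is surjective by Fact~\ref{fact}(iii)--(iv).
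\end{enumerate}
\end{rem}

Parts (i) and (ii) of the next lemma adapt computations in the proof of \cite[Theorem~3.5]{MR}.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{as:main}, let $(x_n)_{n\in\N}$ be any sequence, with an inexact step at each $x_n$. Set $\mu=(\alpha-\sigma-1/(4\beta))\lambda_{\min}(P)>0$.
\begin{enumerate}
\item $\mu\|x_n-w_n\|^2\le\delta_n\le\|t_n^*\|^2/\mu$.
\item $\scal{x_n-z}{t_n^*}\ge\delta_n+\scal{w_n-z}{y}$ for every $(z,y)\in\gra(A+C)$.
\item If $(x_n)$ and the sequences $(a_{n,i})_n$ are bounded, then so are $(w_n)$ and $(t_n^*)$.
\item If the $K_i$ are single-valued, $x_n\to\bar x$, and $\liminf\|x_n-w_n\|=0$, then $\bar x\in\Sol$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\hat a_n=(U_n+C)x_n+\sum_i\theta_{n,i}a_{n,i}$ and $\hat b_n=(U_n+C)w_n+\sum_i\theta_{n,i}b_{n,i}$. These are elements of $(M_n+C)x_n$ and $(M_n+C)w_n$, and $t_n^*=\hat a_n-\hat b_n+e_n$.

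(i) Strong monotonicity and \eqref{eq:step} give $\scal{x_n-w_n}{t_n^*}\ge(\alpha-\sigma)\|x_n-w_n\|_P^2$, whence the first inequality. The second follows from $\delta_n^2\le\|x_n-w_n\|^2\|t_n^*\|^2\le\delta_n\|t_n^*\|^2/\mu$.

(ii) Since $y-Cz\in Az$, the monotonicity of $A$ and the cocoercivity of $C$ give
\begin{equation}\label{eq:enl}
\begin{aligned}
\scal{w_n-z}{t_n^*-y}&\ge\scal{x_n-z}{Cx_n-Cz}+\scal{w_n-x_n}{Cx_n-Cz}\\
&\ge-\frac1{4\beta}\|x_n-w_n\|_P^2,
\end{aligned}
\end{equation}
where the last step uses Young's inequality. Now add $\scal{x_n-w_n}{t_n^*}$ to both sides.

(iii) Fix $z\in\Sol$ and $c_i\in K_iz$, and put $\hat c_n=(U_n+C)z+\sum_i\theta_{n,i}c_i$. The sequence $(\hat a_n-\hat c_n)$ is bounded. By strong monotonicity and \eqref{eq:enl} with $y=0$,
\begin{equation}\label{eq:wbound}
\begin{aligned}
\alpha\|w_n-z\|_P^2&\le\scal{w_n-z}{\hat a_n-\hat c_n+e_n-t_n^*}\\
&\le\|w_n-z\|_P\big(\|\hat a_n-\hat c_n\|_{P^{-1}}+\sigma\|x_n-w_n\|_P\big)+\frac1{4\beta}\|x_n-w_n\|_P^2.
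\end{aligned}
\end{equation}
As $\|x_n-w_n\|_P\le\|w_n-z\|_P+\|x_n-z\|_P$ and $\alpha>\sigma+1/(4\beta)$, the sequence $(w_n)$ is bounded. Put $b_n=\sum_i\theta_{n,i}b_{n,i}$. Then $(t_n^*+b_n)$ is bounded, and by \eqref{eq:enl} the numbers $\scal{w_n-z}{b_n}$ are bounded above. Choose $\rho,G>0$ with $K_i(z+\rho\mathbb B)\subset G\mathbb B$ for all $i$. For $\|h\|\le\rho$, monotonicity gives $\scal{w_n-z-h}{b_n}\ge-mG\|w_n-z-h\|$. Taking the supremum over $h$, we get
\[
\rho\|b_n\|\le\scal{w_n-z}{b_n}+mG(\|w_n-z\|+\rho).
\]
Thus $(b_n)$ is bounded, and so is $(t_n^*)$.

(iv) Along a subsequence, $w_n\to\bar x$, $e_n\to0$, $U_nx_n-U_nw_n\to0$, and, by Fact~\ref{fact}(ii), $a_{n,i}-b_{n,i}\rightharpoonup0$. By \eqref{eq:step}, $(A+C)w_n\ni v_n+Cw_n\rightharpoonup0$ along this subsequence, and Fact~\ref{fact}(i) applies.
\end{proof}

\begin{teo}\label{teo:main}
Suppose that Assumption~\ref{as:main} holds and that each $K_i$ is bounded on bounded sets. Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main}.
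\begin{enumerate}
\item The sequence $(\|x_n-z\|)_{n\in\N}$ converges for every $z\in\Sol$. Moreover, $\sum_n\gamma_n\delta_n<+\infty$ and $\sum_n\|x_{n+1}-x_n\|^2<+\infty$.
\item We have $R(x_n)\to0$, and $(x_n)_{n\in\N}$ converges weakly to a point of $\Sol$, in each of the following cases:
\begin{enumerate}
\item the $K_i$ are single-valued and $\sum_n\lambda_n=+\infty$;
\item $\sum_n\tau_n=+\infty$.
\end{enumerate}
\item If the $U_n$ are $\zeta$-Lipschitz, then
\[
\min_{k\le n}R(x_k)\le\frac{c}{\ln T_n}\qquad\text{whenever }T_n\ge2.
\]
The constant $c$ depends only on $\alpha,\beta,\sigma,\zeta,\overline\lambda,m$, the spectral bounds of $P$, and upper bounds for $\sum_n\tau_n^2$, for $\dist(x_0,\Sol)$, and for the $K_i$ on balls centered at $x_0$.
\end{enumerate}
\end{teo}

\begin{proof}
(i) The definition of $\gamma_n$ gives $\|x_{n+1}-x_n\|^2\le\overline\lambda\gamma_n\delta_n+\tau_n^2$. For $z\in\Sol$, Lemma~\ref{lem:basic}(ii) then yields
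\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(2-\overline\lambda)\gamma_n\delta_n+\tau_n^2.
\]
Since $\delta_n\ge0$ and $\sum_n\tau_n^2<+\infty$, the three assertions follow.

We next prove an estimate that serves for both (ii) and (iii). By (i), the boundedness of the $K_i$, and Lemma~\ref{lem:basic}(iii), all the points $x_n$ and $w_n$ lie in a ball $Z$, and there is $B\ge1$ with $\|t_n^*\|\le B$ and $K_i(Z)\subset(B/m)\mathbb B$. By Lemma~\ref{lem:basic}(i), $\gamma_n\le\overline\gamma:=2/\mu+\sup_k\tau_k$. For $t\in[T_k,T_{k+1}[$, set
\[
x(t)=x_k-(t-T_k)t_k^*,\qquad(p,q,a_i,b_i,\theta_i)(t)=(x_k,w_k,a_{k,i},b_{k,i},\theta_{k,i}).
\]
This defines a continuous curve $x$ on $[0,T_\infty[$, where $T_\infty=\sum_k\gamma_k$. On the $k$th interval, the function $d=\|p-x\|+\|q-x\|$ satisfies
\[
\|x_k-w_k\|\le d\le2\|x_{k+1}-x_k\|+\|x_k-w_k\|.
\]
Hence
\begin{equation}\label{eq:E}
\int_0^{T_\infty}d^2\,dt\le E:=8\overline\gamma\sum_k\|x_{k+1}-x_k\|^2+\frac2\mu\sum_k\gamma_k\delta_k<+\infty.
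\end{equation}
On the same interval, $r=\dot x+\sum_i\theta_i(a_i-b_i)$ equals $(U_k+C)w_k-(U_k+C)x_k-e_k$. Therefore $d+\|r\|\le\psi(d)$, where $\psi(\xi)=\omega(\xi)+L\xi$, the function $\omega$ is the modulus associated with $Z$, and $L$ depends only on $\sigma$, $\beta$, and the spectral bounds of $P$.

Let $s\ge0$ with $s+1\le T_n$ for some $n$, and let $\eta\in\,]0,1[$ satisfy
\begin{equation}\label{eq:window}
\psi\Big(\Big(\int_s^{s+1}d^2\,dt\Big)^{1/2}\Big)\le\eta.
\end{equation}
By Jensen's inequality, $\int_s^{s+1}(d+\|r\|)\,dt\le\eta$. Proposition~\ref{prop:key} shows that the diameter $\Omega$ of $x([s,s+1])$ is at most $66B/\ln(1/\eta)$. Put $z=(\Id+A+C)^{-1}x(s)$ and $y=x(s)-z$, so that $(z,y)\in\gra(A+C)$. Lemma~\ref{lem:basic}(i)--(ii) give $\scal{q-z}{y}\le-\scal{p-z}{\dot x}$ almost everywhere. Integrating over $[s,s+1]$, we obtain
\[
\|y\|^2-(\Omega+\eta)\|y\|\le B\eta+\tfrac12\|y\|^2-\tfrac12\|x(s+1)-z\|^2\le B\eta+\Omega\|y\|.
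\]
Since $\eta\le\sqrt\eta\le1/\ln(1/\eta)$, it follows that
\begin{equation}\label{eq:res}
R(x(s))=\|y\|\le2\Omega+\eta+\sqrt{B\eta}\le\frac{134B}{\ln(1/\eta)}.
\end{equation}

(ii) Suppose first that $T_\infty=+\infty$. By \eqref{eq:E}, for every $\eta\in\,]0,1[$ condition \eqref{eq:window} holds for all large $s$. Taking $s=T_n$ in \eqref{eq:res} gives $R(x_n)\to0$. Every weak sequential cluster point is therefore in $\Sol$, and weak convergence follows from (i) and Opial's lemma \cite[Lemma~2.47]{BCbook}.

Suppose now that $T_\infty<+\infty$. Since $\gamma_n\ge\tau_n/(1+B)$, we are in case (a). We have $\sum_n\|x_{n+1}-x_n\|\le BT_\infty$, so $(x_n)$ converges strongly. Moreover, $\mu\lambda_n\|x_n-w_n\|^2\le\lambda_n\delta_n\le B^2\gamma_n$, so $\liminf\|x_n-w_n\|=0$. By Lemma~\ref{lem:basic}(iv) the limit is in $\Sol$, and $R(x_n)\to0$ by continuity.

(iii) Here we may take $\psi(\xi)=L'\xi$ with $L'=L+\zeta$. By \eqref{eq:E}, some integer $s\in[0,T_n-1]$ satisfies $\int_s^{s+1}d^2\,dt\le2E/T_n$. If $T_n\ge4E^2L'^4$, then \eqref{eq:window} holds with $\eta=T_n^{-1/4}$. Choose $t\in[s,s+1[$ with $d(t)\le\eta$. Then $p(t)=x_k$ for some $k<n$, and $\|x_k-x(s)\|\le\Omega+\eta$. Hence \eqref{eq:res} gives
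\[
R(x_k)\le\frac{201B}{\ln(1/\eta)}=\frac{804B}{\ln T_n}.
\]
For smaller $T_n$, use $R(x_0)\le\dist(x_0,\Sol)$. Finally, take $z=P_\Sol x_0$ in (i) and in \eqref{eq:wbound}, and use $t_n^*=\hat a_n-\hat b_n+e_n$. This bounds $E$, the radius of $Z$, and $B$ in terms of the listed quantities.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item The Lipschitz case of \cite[Theorem~3.5]{MR} corresponds to $U_n=M_n$, $K_1=0$, and $\tau_n\equiv0$. Taking $U_n=0$ and $K_1=M$ covers every fixed kernel $M$ that is hemicontinuous, bounded on bounded sets, and $\alpha$-strongly monotone.
\item In finite dimension, single-valued $K_i$ are uniformly continuous on bounded sets, and the classical argument applies when $\inf_n\lambda_n>0$. That argument gives neither case (b), which admits kernels such as $\Id+\partial\|\cdot\|_1$, nor the uniform bound (iii).
\item If $\tau_n=(n+1)^{-3/4}$, then $T_n\ge n^{1/4}/(1+B)$, and the bound in (iii) is $O(1/\ln n)$.
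\end{enumerate}
\end{rem}

\subsection{Strong convergence for unbounded kernels}

With an inexact step at $x_n$ we associate the sets
\[
H_n=\{z\in\HH\mid\scal{x_n-z}{t_n^*}\ge\delta_n\},\qquad W_n=\{z\in\HH\mid\scal{z-x_n}{x_0-x_n}\le0\}.
\]
Following \cite{H,SS2}, the method in \cite[Algorithm~3.15]{MR} sets
\begin{equation}\label{eq:haug}
x_{n+1}=P_{H_n\cap W_n}x_0.
\end{equation}
We retain some of the earlier sets $W_k$. The resulting Cauchy property is familiar from shrinking projection methods \cite{TTK}, which retain all the cuts.

\begin{algo}\label{alg:strong}
Let $x_0\in\HH$ and let $I\subset\N$ be any infinite set. For every $n\in\N$, compute an inexact step at $x_n$ and let $x_{n+1}$ be the projection of $x_0$ onto $H_n\cap W_n\cap\bigcap_{k\in I,\,k<n}W_k$.
\end{algo}

\begin{teo}\label{teo:strong}
Suppose that Assumption~\ref{as:main} holds with single-valued $K_i$, not necessarily bounded on bounded sets. Then Algorithm~\ref{alg:strong} is well defined and $x_n\to P_\Sol x_0$ strongly.
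\end{teo}

\begin{proof}
Lemma~\ref{lem:basic}(ii) gives $\Sol\subset H_n$. If $\Sol\subset W_k$ for all $k\le n$, then $x_{n+1}$ is the projection of $x_0$ onto a closed convex set containing $\Sol$, so $\Sol\subset W_{n+1}$. Since $W_0=\HH$, the algorithm is well defined and $\varrho_n:=\|x_n-x_0\|\le\dist(x_0,\Sol)$.

If $x_n\in W_k$, then $\|x_n-x_k\|^2\le\varrho_n^2-\varrho_k^2$. With $n=k+1$, this shows that $(\varrho_n)$ is nondecreasing, hence convergent. With $k\in I$ and $n>k$, it shows that $(x_n)$ is a Cauchy sequence, because $I$ is infinite. Let $\bar x$ be its limit.

The $K_i$ are bounded near $\bar x$, so $(t_n^*)$ is bounded by Lemma~\ref{lem:basic}(iii). Since $x_{n+1}\in H_n$,
\[
\mu\|x_n-w_n\|^2\le\delta_n\le\scal{x_n-x_{n+1}}{t_n^*}\to0.
\]
Lemma~\ref{lem:basic}(iv) gives $\bar x\in\Sol$, and $\|\bar x-x_0\|\le\dist(x_0,\Sol)$ forces $\bar x=P_\Sol x_0$.
\end{proof}

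\section{A particular case: forward-backward-half-forward splitting}\label{sec:part}

As in \cite{G,MR}, a summand can be moved to the forward step by subtracting it from the kernel. It no longer has to be Lipschitz continuous.

\begin{cor}
Let $A_0$ be maximally monotone, let $D\colon\HH\to\HH$ be monotone and hemicontinuous, and let $C$ be $\beta$-cocoercive, with $\zer(A_0+D+C)\neq\emptyset$. Let $G\colon\HH\to\HH$ be such that $G-D$ is hemicontinuous, bounded on bounded sets, and $\alpha$-strongly monotone with $\alpha>\sigma+1/(4\beta)$. Let $(\lambda_n)$ lie in a compact subset of $]0,2[$, and iterate
\[
(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
\text{find }(w_n,y_n)\in\gra A_0\text{ with }\|y_n+Gw_n-(G-D-C)x_n\|\le\sigma\|w_n-x_n\|\\
t_n^*=y_n+Dw_n+Cx_n\\
\delta_n=\scal{x_n-w_n}{t_n^*}-\|x_n-w_n\|^2/(4\beta)\\
x_{n+1}=x_n-(\lambda_n\delta_n/\|t_n^*\|^2)\,t_n^*.
\end{array}\right.
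\]
Then $(x_n)_{n\in\N}$ converges weakly to a zero of $A_0+D+C$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{teo:main}(ii)(a) with $A=A_0+D$, $P=\Id$, $m=1$, $\theta_{n,1}=1$, $K_1=G-D$, $U_n=-C$, $v_n=y_n+Dw_n$, and $\tau_n=0$.
\end{proof}

For $G=\Id/\gamma$ and $D$ Lipschitz, this is \cite[Algorithm~4.2]{MR}. More generally, let $D=D_0+\nabla g$ and $G=\Id/\gamma+\nabla h$. Here $D_0$ is monotone and $\zeta$-Lipschitz, and $g$, $h$, and $h-g$ are convex, G\^ateaux differentiable, and bounded on bounded sets. The corollary applies whenever $1/\gamma>\zeta+\sigma+1/(4\beta)$, with no line search and no uniform continuity of $\nabla g$ or $\nabla h$.

\section{Examples and counterexamples}\label{sec:ex}

In this section $C=0$, $\beta=+\infty$, $P=\Id$, $\sigma=0$, $\lambda_n\equiv1$, and, unless stated otherwise, $\tau_n\equiv0$. The examples therefore also concern the exact methods of \cite{BC}.

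\subsection{The classical criterion can fail}

\begin{prop}\label{ex:residual}
There is an instance of Theorem~\ref{teo:main}(ii)(a), with a fixed kernel $M$, in which $\|Mx_n-Mw_n\|\ge1$ for every $n$.
\end{prop}

\begin{proof}
Let $(\mathsf e_k)_{k\in\N}$ be the canonical basis of $\ell^2(\N)$, let $A=N_{\{0\}}$, and let $x_0=(2^{-k})_{k\in\N}$. Define
\[
\gamma_n=\frac{\scal{x_n}{x_n+\mathsf e_n}}{\|x_n+\mathsf e_n\|^2},\qquad x_{n+1}=x_n-\gamma_n(x_n+\mathsf e_n).
\]
We claim that the $k$th coordinate of $x_n$ is nonpositive for $k<n$ and equals $\pi_n2^{-k}$ for $k\ge n$, where $\pi_n\in\,]0,1]$. Assume this for $n$ and put $\xi=\pi_n2^{-n}\le\|x_n\|$. Then
\[
\gamma_n=\frac{\|x_n\|^2+\xi}{\|x_n\|^2+2\xi+1}\in\Big[\frac{\xi}{1+\xi},1\Big[,
\]
which gives the claim for $n+1$ with $\pi_{n+1}=(1-\gamma_n)\pi_n$.

Put $\epsilon_k=\pi_k2^{-k-1}$. Let $Kx$ be the unique maximizer of $y\mapsto\scal xy-\frac12\sum_k\epsilon_ky_k^2$ over the weakly compact convex set $\{y\ge0\mid\sum_ky_k\le1\}$. The map $K$ is the inverse of a subdifferential, so it is maximally monotone. It is bounded and $K0=0$. The $n$th coordinate of $x_n-\epsilon_n\mathsf e_n$ is positive and no other coordinate exceeds it, so the optimality condition gives $Kx_n=\mathsf e_n$. For $M=\Id+K$, Algorithm~\ref{alg:main} thus generates $(x_n)$, with $w_n=0$ and $Mx_n-Mw_n=x_n+\mathsf e_n$. The $n$th coordinate of this vector exceeds $1$.
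\end{proof}

\subsection{Necessity of the hypotheses}

The next construction follows a weakly null curve on the unit sphere with square-summable steps, as do the classical counterexamples to strong convergence \cite{GL,Hu}.

\begin{prop}\label{ex:unbounded}
There are a separable Hilbert space $\HH$, a closed subspace $V$, a point $x_0$, and a $1$-strongly convex $C^\infty$ function $f\colon\HH\to\R$ with the following property. For $A=N_V$ and $M_n\equiv\nabla f$, the iteration \eqref{eq:haug} and Algorithm~\ref{alg:main} with any $\tau_n\in[0,1/(n+2)]$ generate the same sequence, and this sequence converges weakly to a point outside $\Sol=V$.
\end{prop}

\begin{proof}
\emph{The sequence.} In $\R^2$, let $r_0=(2\sqrt2,0)$ and $r_n=(\sqrt2+\sin\frac1{n+1},\cos\frac1{n+1})$ for $n\ge1$. For $n\ge1$ and $h_n=1/((n+1)(n+2))$, we have $\scal{r_n}{r_0-r_n}=1$ and
\[
\chi_n:=\scal{r_{n+1}}{r_n-r_{n+1}}=\sqrt2\Big(\sin\frac1{n+1}-\sin\frac1{n+2}\Big)+\cos h_n-1\in[h_n,2h_n].
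\]
Set $\xi_1=0$ and $\xi_{n+1}=\xi_n+\sqrt{-\ln(1-\chi_n)}$, so that $\xi_n\uparrow+\infty$. In $\GG=\R\oplus L^2(\R)$, define unit vectors $s_0=(1,0)$ and $s_n=\big(0,(4/\pi)^{1/4}e^{-2(\cdot-\xi_n)^2}\big)$ for $n\ge1$. Then $\scal{s_n}{s_k}=e^{-(\xi_n-\xi_k)^2}$ for $n,k\ge1$. Moreover,
\[
s_n\rightharpoonup0,\qquad\sup_{k\ne n}\scal{s_n}{s_k}<1\quad(n\ge0),\qquad\scal{s_n}{s_{n+1}}=1-\chi_n\quad(n\ge1).
\]
Let $\HH=\R^2\oplus\GG\oplus\GG$, $V=\{0\}\times\{0\}\times\GG$, $x_n=(r_n,s_n,0)$, and $w_n=(0,0,s_n)$. The identities above give
\begin{equation}\label{eq:orth}
(\forall n\in\N)\qquad\scal{x_n}{x_0-x_n}=0,\qquad\scal{x_{n+1}}{x_n-x_{n+1}}=0.
\end{equation}
Also, $x_n\rightharpoonup((\sqrt2,1),0,0)\notin V$. Put
\[
t_n^*=\frac{12(x_n-x_{n+1})}{\|x_n-x_{n+1}\|^2}\in V^\perp=Aw_n,\qquad y_n=t_n^*-(x_n-w_n).
\]
By \eqref{eq:orth}, $\scal{x_n-w_n}{t_n^*}=12$. As $\|x_n-w_n\|^2\le10$, we get $\scal{x_n-w_n}{y_n}\ge2$.

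\emph{The kernel.} Let $Z$ be the bounded set of all the points $x_n$ and $w_n$, which are distinct. Put $z_n=(0,s_n,s_n)$, and note that $\scal{z_n}{x_k}=\scal{z_n}{w_k}=\scal{s_n}{s_k}$. Define
\[
a(x_n)=\Gamma_nz_n+y_n/2,\qquad a(w_n)=\Gamma_nz_n-y_n/2,
\]
with $\Gamma_n\ge(n+1)(1+\|y_n\|)$ so large that
\begin{equation}\label{eq:expose}
\scal{a(p)}{p-p'}\ge1\qquad\text{for all distinct }p,p'\in Z.
\end{equation}
For $\{p,p'\}=\{x_n,w_n\}$, this holds for every $\Gamma_n$ because $\scal{x_n-w_n}{y_n}\ge2$. For $p\in\{x_n,w_n\}$ and all other $p'$, it holds for large $\Gamma_n$ because $\sup_{k\ne n}\scal{s_n}{s_k}<1$.

Take a convex $C^\infty$ function $\varphi$ on $\R$ that vanishes on $]-\infty,-1]$ and has $\varphi'(0)=1$. Set
\[
f(x)=\tfrac12\|x\|^2+\sum_{p\in Z}\varphi\big(\scal{a(p)}{x-p}\big).
\]
Fix $\bar x\in\HH$. Uniformly for $\|x-\bar x\|\le1/2$ and $p\in\{x_n,w_n\}$,
\[
\Gamma_n^{-1}\scal{a(p)}{x-p}\le\scal{z_n}{\bar x}+\frac{\sqrt2}2-1+O(1/n).
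\]
The right-hand side has a negative limit and $\Gamma_n\to+\infty$, so the sum defining $f$ is locally finite. Thus $f$ is $C^\infty$ and $1$-strongly convex. By \eqref{eq:expose}, $\nabla f(p)=p+a(p)$ on $Z$. Hence $\nabla f(x_n)-\nabla f(w_n)=t_n^*\in Aw_n$, and $w_n$ is the unique exact step at $x_n$, with $\delta_n=12$.

\emph{The iterations.} We have $\delta_nt_n^*/\|t_n^*\|^2=x_n-x_{n+1}$, and this vector has norm at least $\|s_n-s_{n+1}\|\ge1/(n+2)$. The safeguard is therefore inactive, and Algorithm~\ref{alg:main} generates $(x_n)$. By \eqref{eq:orth}, the inequalities defining $H_n$ and $W_n$ hold with equality at $x_{n+1}$. Since $x_0-x_{n+1}=(x_0-x_n)+\gamma_nt_n^*$ is a nonnegative combination of their outer normals, \eqref{eq:haug} holds as well.
\end{proof}

\begin{rem}
Two other hypotheses of Theorem~\ref{teo:main} cannot simply be omitted.
\begin{enumerate}
\item Set-valued kernels need the safeguard. On $\R$, let $Ax=x-1$ and $M=\Id+\partial|\cdot|$. The choice $x_n=w_n=0$, $a_{n,1}=0$, $b_{n,1}=1$ is an exact step with $\delta_n=0$. The iteration can therefore remain at $0\notin\Sol$.
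\item The combinations $\sum_i\theta_{n,i}K_i$ cannot be replaced by an arbitrary uniformly bounded sequence of continuous monotone maps. On $\R^2$, let $A$ be the rotation by $\pi/2$, let $\|x_0\|=1$, and let $x_{n+1}=(\Id+A/(n+1))^{-1}x_n$. For $M_nx=x+P_{\mathbb B}(n(x-x_n))$ we have $M_nx_n-M_nx_{n+1}=(n+1)(x_n-x_{n+1})=Ax_{n+1}$. The algorithm thus generates $(x_n)$, but $\|x_n\|^2=\prod_{k=1}^n(1+k^{-2})^{-1}\not\to0$.
\end{enumerate}
\end{rem}

\subsection{Optimality of the rate}

\begin{prop}\label{ex:rate}
For every sufficiently large integer $T$, there are a Hilbert space $\HH$, a maximally monotone $A$ with $0\in A0$, a point $x_0$ with $\|x_0\|\le2$, and a continuous monotone map $K\colon\HH\to\mathbb B$ such that Algorithm~\ref{alg:main} with $M_k\equiv\Id+K$ satisfies, for $n=T^3$,
\[
T_n=T\qquad\text{and}\qquad\min_{k\le n}R(x_k)\ge\frac1{375\ln(5T^2)}.
\]
\end{prop}

One constant $c$ in Theorem~\ref{teo:main}(iii) serves for all these instances. Hence $1/\ln T_n$ cannot be replaced there by a function that is $o(1/\ln T_n)$.

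\begin{proof}
Put $\gamma=T^{-2}$, $\kappa=1/(2T)$, $\ell=\ln(5T^2)$, and $\epsilon=1/(125\ell)$, with $T$ so large that $\kappa\le\epsilon^2$. Let $\nu$ be the sum of a unit mass at $1$ and the measure $d\xi/(\ell\xi)$ on $]1,5T^2]$. Its total mass is $2$. Regard $\HH=L^2(\nu;\mathbb C)\oplus\R$ as a real Hilbert space. Let $A=A_1\times\kappa\,\partial|\cdot|$, where $A_1$ is multiplication by $(1-e^{\ii\gamma\xi})/\gamma$. This multiplier is bounded and has nonnegative real part, so $A$ is maximally monotone. Define
\[
y_k(\xi)=\frac{\epsilon e^{\ii k\gamma\xi}}{\xi},\qquad z_k(\xi)=\frac{e^{\ii k\gamma\xi}}2,\qquad u_k=A_1y_k=\frac{y_k-y_{k+1}}\gamma.
\]
Then $\|z_k\|=1/\sqrt2$ and $\|u_k\|=\|u_0\|\le\sqrt2\epsilon$. Set $\Delta=\gamma(\|u_0\|^2+\kappa^2)/\kappa$. Since $\gamma=4\kappa^2$, we have $0<\Delta<\kappa$. For $0\le k\le T^3$, put
\[
x_k=(y_k,1-k\gamma\kappa),\qquad w_k=x_k-(0,\Delta),
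\]
and prescribe
\begin{equation}\label{eq:data}
Kx_k=(z_k+u_k,\kappa-\Delta),\qquad Kw_k=(z_k,0).
\end{equation}
These values lie in the interior of $\mathbb B$.

We check that the data \eqref{eq:data} are strictly monotone. First, $\scal{Kx_k-Kw_k}{x_k-w_k}=(\kappa-\Delta)\Delta>0$. Next, let $p\in\{x_k,w_k\}$ and $p'\in\{x_j,w_j\}$ with $j\ne k$. Put $h=\gamma|k-j|\in[\gamma,T]$ and $\hat h=\min\{h,1\}$. Then
\[
\scal{z_k-z_j}{y_k-y_j}\ge\frac\epsilon\ell\int_{1/\hat h}^{5/\hat h}\frac{1-\cos h\xi}{\xi^2}\,d\xi\ge\frac{\epsilon\hat h^2}{25\ell}\Big(\frac4{\hat h}-\frac2h\Big)\ge10\epsilon^2\hat h.
\]
Since $\|y_k-y_j\|\le2\sqrt2\epsilon\hat h$, the terms containing $u_k$ or $u_j$ contribute at least $-8\epsilon^2\hat h$ to $\scal{Kp-Kp'}{p-p'}$. The last coordinates contribute either $0$ or $(\kappa-\Delta)(\Delta\pm\kappa h)\ge-\kappa^2h\ge-\epsilon^2\hat h$. Altogether, $\scal{Kp-Kp'}{p-p'}\ge\epsilon^2\hat h>0$.

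There are finitely many data points $p$, so the set of pairs $(Kp,p-\rho Kp)$ is monotone for some $\rho>0$. Let $Y$ be a maximally monotone extension of this set. By Fact~\ref{fact}(iii)--(iv), $(\rho\Id+Y+N_{\mathbb B})^{-1}$ is a continuous monotone map $\HH\to\mathbb B$. It extends \eqref{eq:data}, and we take it as $K$.

The last coordinate of $w_k$ is positive, so $(\Id+K)x_k-(\Id+K)w_k=(u_k,\kappa)\in Aw_k$. Thus $w_k$ is the exact step at $x_k$, with $t_k^*=(u_k,\kappa)$ and $\delta_k=\kappa\Delta=\gamma\|t_k^*\|^2$. The algorithm therefore has $\gamma_k=\gamma$ and generates $x_0,\dots,x_n$, with $T_n=T$. Finally, at the atom $\xi=1$ the multiplier $a=(1-e^{\ii\gamma})/\gamma$ satisfies $2/3\le|a|\le1$. Hence $R(x_k)\ge\epsilon|a|/|1+a|\ge\epsilon/3$.
\end{proof}

\section{Conclusion}\label{sec:con}

For a fixed kernel with the required strong monotonicity, inexact warped resolvent iterations converge weakly as soon as the kernel is hemicontinuous and bounded on bounded sets. Either of these two conditions can be removed by a change in the algorithm: the first by a stepsize safeguard, the second by retaining a sparse family of half-spaces. The examples show that some change is necessary in each case. We have not determined whether the two-half-space iteration \eqref{eq:haug} converges for every such kernel satisfying both conditions.

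\end{document}
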